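# Random Rejection Conditions in Abstract Argumentation: How Much Does Choice Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under rejection conditions, a set of arguments survives only if the formulas attached to its members are jointly unsatisfiable. In the worst case, this makes rejection harder than acceptance by one level of the polynomial hierarchy. We study the typical case, in which $N$ arguments carry independent random $k$-CNFs over $n$ shared auxiliary variables, with $k\ge3$ fixed and $O(n)$ clauses in total. For every attack graph and every semantics, the existence of an extension is governed by one linear inequality whose coefficients carry Gaussian noise. Our upper and lower bounds agree up to a constant factor in the noise and an additive $O(\sqrt n+N)$ clauses. In particular, for $N=o(n)$, rejection reduces with high probability to counting clauses, outside a window of width $o(n)$. The main ingredient is a theorem on random $k$-SAT: in a locally sparse random formula, choosing from a prescribed family of subformulas advances unsatisfiability by at most a constant times the Gaussian width plus the log-size of the family, with a Gaussian tail beyond that.

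## 1 Introduction

Dung's argumentation frameworks (AFs) [10] select sets of arguments, called extensions, by looking at attacks alone. Constrained AFs [7] add a formula that extensions must satisfy. Fichte, Hecher, Mahmood and Meier [11] reverse this requirement. Each argument carries a *rejection condition* (RC), and the RCs of an extension must be jointly inconsistent. If propositional RCs may use auxiliary variables, the existence of an extension becomes $\Sigma_2^p$-complete.

This hardness comes from the interplay of two choices. A proponent picks one of exponentially many sets of arguments, and an opponent then looks for a model. How much is the proponent's choice worth when the conditions are typical?

We answer this for random $k$-CNF conditions. A fixed set of arguments becomes inconsistent at about $m_n$ clauses, where $m_n$ is the satisfiability threshold. The proponent, however, chooses after seeing the clauses. A direct union bound cannot control this choice. Even far below the threshold, a random formula is unsatisfiable with probability at least $n^{-O(1)}$, because it may contain all $2^k$ clauses on some $k$ variables. We show that a Gaussian tail remains once locally dense obstructions are excluded, and that it holds uniformly over families of subformulas.

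| Setting | Result |
|---|---|
| Arbitrary propositional RCs | Existence of an extension is $\Sigma_2^p$-complete [11] |
| Random RCs | Transition located by a noisy linear score (Theorem 6) |
| Random RCs, $N=o(n)$ | Sets with more than $(\alpha_k+o(1))n$ clauses survive, and sets with fewer than $(\alpha_k-o(1))n$ do not (Corollary 9) |
| Any family of sets of random clauses | Uniform Gaussian tail for sparse unsatisfiability (Theorem 8) |

*Table 1: Overview. Random RCs are $k$-CNFs with $k\ge3$ and $O(n)$ clauses in total, and $\alpha_k=\lim m_n/n$.*

**Contributions.**

1. We bound the advantage of choosing a subformula of a random $k$-CNF, for every $k\ge3$ and every prescribed family of choices. The bound holds at all distances from the threshold, from order $\sqrt n$ to order $n$.
2. We locate the point at which a framework with random RCs acquires an extension, up to a constant factor in the effect of choice and an additive $O(\sqrt n+N)$. The attack graph and the semantics are arbitrary.
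3. We deduce that for $N=o(n)$ random rejection is, outside a window of width $o(n)$, a single linear acceptance condition.

None of these results uses a complexity assumption.

**Related Works.** Friedgut [12] proved that random $k$-SAT has a sharp threshold. The existence of the limit $\alpha_k$ for all $k\ge3$ is due to Carenini [3], with another proof by OpenAI [15]. Panchenko [17] gives a variational formula for it. The closest earlier result is that the number of clauses at which unsatisfiability first occurs has variance $\Theta(n)$ [16], where the lower bound goes back to Wilson [20]. Chebyshev's inequality then controls $o(n)$ candidate sets at once, whereas $N$ arguments may have $2^{\Omega(N)}$ extensions.

For random two-level QBFs [5], the threshold is known for clauses with one universal and two existential literals [8]. Amendola, Ricca and Truszczyński [2] give bounds for a model with longer clauses and record the existence of a threshold in the model of [5] as open. An adversary who chooses signs is studied by the cavity method in [4].

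Our proof borrows several ideas. Comparing short clauses with $k$-clauses is central to [3, 12, 15, 16]. The closure operation comes from proof complexity [1], the sequential coupling follows Marton [14], and our lower bound builds on Wilson's bystander clauses [20]. The new step is an iteration that replaces atypical clauses by random short ones and discards a constant fraction of their information in each round.

## 2 Preliminaries

Throughout, $k\ge3$ is fixed, $n$ is sufficiently large, and logarithms are natural. We put $D=4^k$, so that $k2^{k+1}\le D$. The letter $K$ denotes constants independent of $n$, which may differ between statements.

**Argumentation and Rejection.** An AF is a directed graph $F=(A,R)$. A semantics $\sigma$ assigns to it a family $\sigma(F)\subseteq2^A$, such as its conflict-free, admissible or stable sets. A rejection framework (RCF) $(A,R,C)$ also assigns a CNF $C(a)$ to each argument. We write $C(E)=\bigcup_{a\in E}C(a)$. Our RCs use only auxiliary variables. In this case, the definition in [11] says that $E$ is a $\sigma$-extension of the RCF if $E\in\sigma(F)$ and $C(E)$ is unsatisfiable.

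**Random Formulas.** A $j$-clause is a $j$-tuple of literals over $n$ variables, with repetitions allowed. A formula is a set of clauses. Let $c_1,c_2,\dots$ be independent uniform $k$-clauses. We write $\Phi_S=\{c_i:i\in S\}$ and $\Phi_m=\Phi_{\{1,\dots,m\}}$, and define
$$m_n=\min\{m:\Pr[\Phi_m\text{ is satisfiable}]\le1/2\}.$$
The expected number of models of $\Phi_m$ is $2^n(1-2^{-k})^m$. Hence $m_n\le0.7\cdot2^kn$, and $\Phi_{2^kn}$ is unsatisfiable with probability $1-o(1)$. The next result is needed only for Corollaries 9 and 10.

**Proposition 1** ([3, 15, 17]; [18, Corollary 9]). *The limit $\alpha_k=\lim m_n/n$ exists. For $\alpha>\alpha_k$, the formula $\Phi_{\lfloor\alpha n\rfloor}$ is satisfiable with probability $e^{-\Omega(n)}$.*

The exponential bound is stated in [18] for clauses without repeated variables. It carries over because linearly many clauses with repetitions occur with probability $e^{-\omega(n)}$.

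For a $j$-clause $c$, let $\omega(c)=(2n)^{-j}$. Given *intensities* $\lambda=(\lambda_2,\dots,\lambda_k)$, the distribution $Q_\lambda$ includes each $j$-clause $c$ independently with probability $1-e^{-\lambda_j\omega(c)}$. Equivalently, it draws $\mathrm{Poisson}(\lambda_j)$ uniform $j$-clauses for each $j$. Clauses of length $2,\dots,k-1$ are called *short*.

**Sparsity.** A formula is *$r$-sparse* if every set $X$ of at most $r$ of its clauses satisfies $|\mathrm{var}(X)|\ge\frac32|X|$. It is *$r$-blocked* if it contains an unsatisfiable $r$-sparse subformula.

**Lemma 2.** *For every $L$ there is $\eta>0$ such that $\Phi_{\lceil Ln\rceil}$ is $\eta n$-sparse with probability $1-o(1)$.*

*Proof.* A violating set of $x$ clauses uses at most $v=\lfloor3x/2\rfloor$ variables. The expected number of such sets is at most
$$\binom{\lceil Ln\rceil}{x}\binom nv(v/n)^{3x}\le\big(K\sqrt{x/n}\big)^x .$$
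If $K\sqrt\eta\le1/2$, the sum over $1\le x\le\eta n$ is $o(1)$. ∎

**Entropy.** We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, and use the chain rule and data processing freely. Gibbs' inequality states that $\mathbb E_P\log(P/\nu)\ge0$ if $\nu$ has total mass at most one.

We also need Shearer's inequality [13] in the following form. Let $Q$ be a product measure, and let $U$ be a random set of coordinates that contains each coordinate with probability at most $q$. Then the marginals on $U$ satisfy
$$\mathbb E_U\,\mathrm{KL}(P_U\|Q_U)\le q\,\mathrm{KL}(P\|Q).$$

**Gaussian Width.** Let $\mathcal S$ be a finite nonempty family of sets, each of size at most $m$. Its *Gaussian width* is
$$\gamma(\mathcal S)=\mathbb E\max_{S\in\mathcal S}\sum_{i\in S}g_i ,$$
where the $g_i$ are independent standard Gaussians. One always has $\gamma(\mathcal S)\le\sqrt{2m\log|\mathcal S|}$.

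**Proposition 3** (Generic chaining). *Suppose that random variables $(Z_S)_{S\in\mathcal S}$ satisfy*
$$\Pr\big[|Z_S-Z_{S'}|>\sqrt{v|S\triangle S'|}+v\big]\le2e^{-v}$$
*for all $S,S'$ and all $v>0$. Then, for an absolute constant $K$ and every $v\ge1$, with probability at least $1-e^{-v}$,*
$$\max_{S,S'}|Z_S-Z_{S'}|\le K\big(\gamma(\mathcal S)+\log|\mathcal S|+\sqrt{vm}+v\big).$$

This is [9, Theorem 3.5] for the metric $\sqrt{|S\triangle S'|}$ and the discrete metric. The $\gamma_2$-functional of the former is $O(\gamma(\mathcal S))$ by the majorizing measure theorem [19]. The $\gamma_1$-functional of the latter is $O(\log|\mathcal S|)$.

## 3 Random Rejection Conditions

**Definition 4.** Let $F=(A,R)$ be an AF with $N$ arguments and integer weights $w_a\ge0$, and put $w(E)=\sum_{a\in E}w_a$. In the *random RCF* over $(F,w)$, each $C(a)$ consists of $w_a$ uniform $k$-clauses over the same $n$ variables. All clauses are drawn independently.

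The attack graph is arbitrary, but it is fixed before the clauses are drawn.

**Definition 5.** For a nonempty family $\mathcal E\subseteq2^A$, the *score at noise level $\theta$* is
$$s_\theta(\mathcal E)=\mathbb E\max_{E\in\mathcal E}\sum_{a\in E}\big(w_a+\theta\sqrt{w_a}\,g_a\big).$$

The score does not refer to any formula. It is convex and even in $\theta$, hence nondecreasing for $\theta\ge0$. At $\theta=0$ it is the maximum weight of a member of $\mathcal E$.

**Theorem 6.** *For all $k\ge3$, $L>0$ and $\varepsilon>0$ there are constants $0<\theta_0<K$ such that the following holds for large $n$. Consider a random RCF with $w(A)\le Ln$ and a fixed nonempty family $\mathcal E\subseteq2^A$.*

*(a) If $s_K(\mathcal E)\le m_n-K(\sqrt n+N)$, then with probability at least $1-\varepsilon$, $C(E)$ is satisfiable for every $E\in\mathcal E$.*

*(b) If $s_{\theta_0}(\mathcal E)\ge m_n+K(\sqrt n+N)$, then with probability at least $1-\varepsilon$, $C(E)$ is unsatisfiable for some $E\in\mathcal E$.*

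For $\mathcal E=\sigma(F)$, the theorem describes the existence of a $\sigma$-extension. For the members of $\sigma(F)$ that contain a given argument, it describes credulous acceptance.

**Example 7.** Take one unattacked argument of weight $w_0$ and $h$ mutually attacking pairs of arguments of weight $w$, with total weight $O(n)$. All $2^h$ stable sets have weight $m=w_0+hw$, and
$$s_\theta=m+\theta h\sqrt{w/\pi}.$$
Once $w$ and $h\sqrt{w/n}$ exceed a suitable constant, stable extensions of the RCF appear at $m=m_n-\Theta(h\sqrt w)$. If the pairs carry a constant fraction of the weight, choice is thus worth $\Theta(\sqrt{nN})$ clauses. If $hw=o(n)$, it is worth only $o(\sqrt{nN})$ clauses, although the number of choices is the same.

Part (a) rests on the following theorem, which we prove in Section 4. It places no restriction on the family.

**Theorem 8** (Selection theorem). *For all $k\ge3$ and $\eta>0$ there is $K$ such that the following holds for large $n$. Let $\mathcal S$ be a finite nonempty family of sets of clause indices, and let $t\ge0$ satisfy*
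$$\max_{S\in\mathcal S}|S|+K\big(\gamma(\mathcal S)+\log|\mathcal S|\big)+t\le m_n .$$
*Then*
$$\Pr[\Phi_S\text{ is $\eta n$-blocked for some }S\in\mathcal S]\le Ke^{-t^2/(Kn)} .$$

For a single set, this says that $\Phi_{m_n-t}$ is both sparse and unsatisfiable with probability at most $Ke^{-t^2/(Kn)}$.

*Proof of Theorem 6(a).* By Lemma 2, $C(A)$ is $\eta n$-sparse with probability $1-o(1)$. In that case every unsatisfiable $C(E)$ is $\eta n$-blocked. Let $K'$ be the constant of Theorem 8, let $K\ge8K'$, and put $d=K(\sqrt n+N)$.

Every $E\in\mathcal E$ has $w(E)\le m_n-d$. For $j\ge0$, let $\mathcal S_j$ consist of the sets of clause indices of those $E\in\mathcal E$ with
$$2^jd\le m_n-w(E)<2^{j+1}d .$$
If $\mathcal S_j\neq\emptyset$, then
$$m_n\ge s_K(\mathcal E)\ge m_n-2^{j+1}d+K\gamma(\mathcal S_j).$$
Since $\log|\mathcal S_j|\le N$, it follows that $K'(\gamma(\mathcal S_j)+\log|\mathcal S_j|)\le2^{j-1}d$. So Theorem 8 applies to $\mathcal S_j$ with $t=2^{j-1}d$. The failure probabilities sum to at most $\sum_jK'\exp(-4^{j-1}K^2/K')$, which is below $\varepsilon/2$ for large $K$. ∎

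### 3.1 Simulating Rejection by Acceptance

**Corollary 9.** *Let $N=o(n)$ and $w(A)=O(n)$, and fix $\delta>0$. With probability $1-o(1)$, the following holds for all $E\subseteq A$ simultaneously. If $w(E)\le(\alpha_k-\delta)n$, then $C(E)$ is satisfiable. If $w(E)\ge(\alpha_k+\delta)n$, then $C(E)$ is unsatisfiable.*

*Proof.* The sets of the first kind form a family with $\gamma+\log|\mathcal S|=O(\sqrt{nN}+N)=o(n)$. Apply Lemma 2 and Theorem 8 with $t=\delta n/2$. For the sets of the second kind, use Proposition 1 and a union bound over $2^N$ sets. ∎

Outside the window, the RCs can therefore be replaced by the acceptance condition $w(E)\ge\alpha_kn$, which needs no auxiliary variables. For conflict-free, admissible, complete and stable semantics, what remains is a question in NP about the weighted attack graph. The algorithm need not read the clauses at all.

Theorem 8 also applies to the Chen–Interian model [5].

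**Corollary 10.** *Fix $j\ge1$, $k\ge3$ and $\delta\in(0,1]$. Consider $\forall X\exists Y\varphi$ with $|Y|=n$ and $|X|=\lfloor\delta n\rfloor$. Let $\varphi$ have $\lfloor\alpha n\rfloor$ independent uniform clauses, each with $j$ literals on distinct variables of $X$ and $k$ literals over $Y$. There is $K=K(j,k)$ such that, with probability $1-o(1)$, the QBF is false if $\alpha>2^j\alpha_k$ and true if $\alpha<2^j\alpha_k-K\sqrt\delta$.*

*Proof.* An assignment to $X$ leaves a binomial number of clauses, with mean $2^{-j}\lfloor\alpha n\rfloor$. One assignment suffices for the first claim. For the second, Hoeffding's inequality shows that with probability $1-o(1)$ every assignment leaves at most $2^{-j}\alpha n+O(\sqrt\delta\,n)$ clauses. Condition on the $X$-literals and apply Lemma 2 and Theorem 8, where $\log|\mathcal S|\le\delta n$. ∎

## 4 How Robust is Satisfiability?

Decreasing $\eta$ only strengthens Theorem 8. We may therefore assume $\eta\le\beta/(2k)$, where $\beta=\beta(k)$ is fixed in Section 4.2. By Lemma 2 with $L=2^k$, we may also assume that unsatisfiable $\eta n$-sparse $k$-CNFs exist.

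Add independent uniform $k$-clauses to a formula $\Psi$ until it is $\eta n$-blocked, and let $\tau(\Psi)$ be the number of clauses added. The *margin* of $\Psi$ is
$$\mu(\Psi)=-\log\mathbb E\,e^{-\tau(\Psi)} .$$
It is finite and vanishes on blocked formulas. Adding a clause cannot increase it. Moreover, $\tau(\Psi)$ is at most one plus the waiting time after the first added clause. Hence, for a uniform $k$-clause $c$,
$$\mu(\Psi)-\mu(\Psi\cup\{c\})\ge0\qquad\text{and}\qquad\mathbb E_c\,e^{\mu(\Psi)-\mu(\Psi\cup\{c\})}\le e. \tag{1}$$

These two properties give concentration. The work lies in showing that the mean is large.

**Theorem 11.** *For every $\varepsilon>0$ there is $K$ such that, for large $n$, if $m\le m'$ and $\Phi_{m'}$ is satisfiable with probability at least $\varepsilon$, then*
$$\mathbb E\,\mu(\Phi_m)\ge(m'-m)/K-K\sqrt n .$$

The plan is as follows. If the expected margin is $g$, then a random formula can be blocked by $O(g)$ additional clauses that are only moderately atypical. Section 4.2 replaces these by $O(g)$ independent short clauses. Section 4.1 replaces short clauses by $O(g)$ independent $k$-clauses. Thus the threshold is only $O(g)$ clauses away.

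### 4.1 Trading Short Clauses for Long Ones

Let $p(x,y,u)$ be the probability of satisfiability of a random formula with $k$-clauses of intensity $x$, 2-clauses of intensity $y$, and exactly $u$ independent uniform unit clauses.

**Lemma 12.** *There is $K$ such that $p(x,y,0)\ge\frac14p(x+Ky,0,0)$ for all $x\le2^kn$ and all integers $0\le y\le n/K$.*

*Proof.* Let $\delta=1/(2D+2)$ and let $\xi$ be $\mathrm{Poisson}(\delta)$. We first show, for $x\le2^{k+1}n$ and $y\le\delta n/2$, that
$$p(x,y,0)\ge\mathbb E\,p(x+\delta^{2-k},\,y-1,\,\xi)\qquad(y\ge1), \tag{2}$$
$$p(x,y,u)\ge(1-Du/n)_+\;\mathbb E\,p(x,\,y+D,\,u-1+\xi)\qquad(u\ge1). \tag{3}$$

For a satisfiable formula, let $f$ be the fraction of literals that are false in all its models. A uniform $j$-clause makes it unsatisfiable with probability $f^j$. Now decrease the intensity of 2-clauses at rate $1$, while increasing those of unit clauses and $k$-clauses at rates $\delta$ and $\delta^{2-k}$. The probability of satisfiability has derivative
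$$\mathbb E\big[\mathbf 1_{\rm sat}\,(f^2-\delta f-\delta^{2-k}f^k)\big].$$
The term in parentheses is nonpositive both for $f\le\delta$ and for $f\ge\delta$. This proves (2).

For (3), let $\ell$ be the first unit clause, and set $\ell$ to true in the Poisson part of the formula. This creates an empty clause with probability at most $(x+y)/(2n)^2\le2^k/n$, independently of the other resulting clauses. Truncate each shortened clause to at most two literals. Each 2-clause then gains intensity at most
$$\frac{kx/(2n)}{(2n-2)^2}\le\frac D{(2n)^2},$$
and each unit clause gains at most $2y/(2n)^2+kx/(2n)^k\le\delta/(2n)$.

Add independent clauses to obtain a formula $\Phi'$ with intensities exactly $x$, $y+D$ and $\delta$. Its distribution does not depend on $\ell$. The original formula is satisfiable if three conditions hold: $\Phi'$ together with the other $u-1$ unit clauses is satisfiable, none of those unit clauses is $\neg\ell$, and no empty clause was created. Given the first condition, the other two hold with probability at least $(1-\frac{u-1}{2n})(1-\frac{2^k}{n})$. This proves (3).

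Regard (2) and (3) as transitions of a Markov chain started at $(x,y,0)$. Use (2) when $u=0$ and (3) otherwise. Stop at the first time $\Theta$ at which the last two coordinates vanish. The quantity $y_t+(D+1)u_t$ has drift $-1/2$, so $\mathbb E\Theta\le2y$. The drift of $u_t^2$ is at most $1-u_t$, so $\mathbb E\sum_{t<\Theta}u_t\le2y$.

With probability at least $1/2$, both $\Theta$ and $\sum_{t<\Theta}u_t$ are therefore at most $8y$. For large $K$, the first $8y$ steps stay in the range where (2) and (3) hold. On the event just described, the factors from (3) multiply to at least $1-8Dy/n\ge1/2$. Hence $p(x,y,0)\ge\frac14p(x+8\delta^{2-k}y,0,0)$. ∎

### 4.2 Replacing Atypical Clauses by Random Ones

In this subsection, all clauses have length between $2$ and $k$. For a formula $T$, put
$$\rho(T)=|T|!\prod_{c\in T}\omega(c).$$
Then $\sum_{|T|=j}\rho(T)\le k^j$. For a random formula $T$ and a discrete random variable $I$, define
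$$\mathrm{cost}(T\mid I)=\mathbb E\log\frac{\Pr[T\mid I]}{\rho(T)}=\mathbb E\log\frac1{\rho(T)}-H(T\mid I).$$
This measures how far the clauses of $T$ are from being uniform and independent of $I$. Conditioning on more information cannot decrease it.

Define $\beta$ by $(2D\beta)^{1/6}=e^{-(4D+2)}$. Call $\lambda$ *tame* if $\lambda_k\le2^kn$ and $\lambda_2+\dots+\lambda_{k-1}\le\beta n$.

Let $|T|\le\eta n$. A *patch* of $T$ is a set $X$ of at most $\eta n$ clauses such that

- $|\mathrm{var}(X)\setminus\mathrm{var}(T)|\le\frac32|X|$, and
- each clause of $X$ is linked to $\mathrm{var}(T)$ by a chain of clauses of $X$ in which consecutive clauses share a variable.

The empty set is a patch. We always write $W=\mathrm{var}(T\cup X)$, and note that $|W|\le\beta n$.

The first lemma shows that a maximal patch can be satisfied while preserving both sparsity and some freedom.

**Lemma 13.** *Let $\Psi$ be $r$-sparse for an integer $r\le\eta n$. Let $X\subseteq\Psi$ be inclusion-maximal among the patches of $T$ in $\Psi$ with at most $r$ clauses.*

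*(a) Every $X'\subseteq\Psi\setminus X$ with $|X'|\le r-|X|$ satisfies $|\mathrm{var}(X')\setminus W|\ge\frac32|X'|$.*

*(b) There is a random assignment $\pi$ to $W$, whose distribution depends only on $(T,X)$, that always satisfies $X$ and makes each literal over $W$ true with probability at least $1/6$.*

*Proof.* (a) A minimal counterexample $X'$ is connected. It meets $W$, since otherwise it contradicts the sparsity of $\Psi$. Then $X\cup X'$ is a larger patch with at most $r$ clauses, a contradiction.

(b) Take three copies of each clause of $X$ and two copies of each variable. By sparsity and Hall's theorem, all clause copies can be matched to copies of their variables. This gives a bipartite multigraph in which clauses have degree three and variables have degree at most two.

By König's theorem, its edges split into three matchings, each of which covers all clauses. Choose one uniformly. Let each matched variable satisfy its clause, and give the other variables of $W$ uniform values. Each variable is unmatched with probability at least $1/3$. ∎

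Next, large patches are very unlikely to occur in a random formula.

**Lemma 14.** *There is $K_0=K_0(k)$ such that, for tame $\lambda$, $I\sim Q_\lambda$ and every fixed $T$ with $|T|\le\eta n$,*
$$\sum_{X\text{ patch of }T}\Pr[X\setminus T\subseteq I]\;e^{3D|W|}\le2e^{K_0|T|}.$$

*Proof.* There are at most $2^{|T|}$ choices for $X\cap T$. We explore $X'=X\setminus T$ as follows. Initially the variables of $T$ are discovered. In each step, take the least discovered variable not yet processed. List, in any order, the unlisted clauses of $X'$ that contain it. Listing a clause discovers its variables. The exploration takes $|W|$ steps and lists all of $X'$.

Call a listed clause *rich* if it discovers at least two variables, and *poor* otherwise. Suppose there are $a$ rich and $b$ poor clauses. Then
$$2a\le|W\setminus\mathrm{var}(T)|\le\tfrac32(a+b+|T|).$$
Thus $a\le3(b+|T|)$, and so
$$|W|\le(k+6)|T|+6b. \tag{4}$$

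The inclusion probabilities of all clauses containing a given variable sum to at most $D$. At any moment, those that would be poor contribute at most $2D\beta$. Indeed, short clauses contribute at most $k\beta$. In a poor $k$-clause, two designated further positions must fail to contain two distinct undiscovered variables. Such clauses contribute at most $k2^k(2\beta+1/n)$.

Give each poor clause the additional weight $1/(2D\beta)$. The weighted sum over the choices for the next listed clause is then at most $D+1$. A set $X'$ whose lists have sizes $d_1,\dots,d_h$ has $\prod_id_i!$ explorations, each satisfying (4). Therefore
$$\sum_{X':\,|W|=h}\Pr[X'\subseteq I]\;(2D\beta)^{-(h-(k+6)|T|)/6}\le\sum_{d_1,\dots,d_h}\prod_i\frac{(D+1)^{d_i}}{d_i!}=e^{(D+1)h}.$$
By the choice of $\beta$,
$$\sum_{X':\,|W|=h}\Pr[X'\subseteq I]\,e^{3Dh}\le e^{-h}e^{(4D+2)(k+6)|T|}.$$
Sum over $h$ and take $K_0=(4D+2)(k+6)+1$. ∎

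The third lemma covers most of an atypical formula by a denser random one. What remains has almost no additional cost.

**Lemma 15.** *Let $Y$ be a random formula with finite relative entropy $\kappa$ with respect to a product measure whose inclusion probabilities satisfy $p_c\le s\,\omega(c)$. Let $\zeta>0$ and $e^{1+1/\zeta}p_c\le q_c\le1/2$. Then $Y$ can be coupled with a formula $J$ that includes each $c$ independently with probability $q_c$, so that $T=Y\setminus J$ satisfies*
$$\mathbb E|T|\le\zeta\kappa\qquad\text{and}\qquad\mathrm{cost}(T\mid J)\le(1+\zeta)\kappa+2s .$$

*Proof.* Order the clauses, and let $b_c$ be the probability of $c\in Y$ given the earlier coordinates of $Y$. Take independent uniform $\xi_c\in[0,1]$. Put $c\in Y$ if $\xi_c<b_c$, and $c\in J$ if $\xi_c<q_c$. Given the past, $c\in T$ has probability $x_c=(b_c-q_c)_+$.

Put $d_c=b_c\log(b_c/p_c)-b_c+p_c\ge0$. The chain rule gives $\sum_c\mathbb Ed_c\le\kappa$. If $x_c>0$, then $\log(b_c/p_c)\ge1+1/\zeta$, and hence
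$$x_c\le b_c\le\zeta d_c,\qquad x_c\log(x_c/p_c)\le d_c+b_c\le(1+\zeta)d_c .$$
In particular, $\ell:=\mathbb E|T|\le\zeta\kappa$.

Write $T_c,J_c$ for the indicators. Since $J_c$ is independent of the earlier $\xi$'s and $q_c\le1/2$,
$$H(T\mid J)=H(T,J)-H(J)\ge\sum_cH(T_c\mid J_c,\xi_{<c})\ge\sum_c\mathbb E\,x_c\log\frac1{2x_c}.$$
Also, $\mathbb E\log|T|!\ge\ell\log(\ell/e)$ by Jensen's inequality. Using $1/\omega(c)\le s/p_c$, we obtain
$$\mathrm{cost}(T\mid J)\le\sum_c\mathbb E\,x_c\log\frac{x_c}{p_c}+\ell\log\frac{2es}\ell\le(1+\zeta)\kappa+2s .\qquad∎$$

We now combine these lemmas. Put $K_1=K_0+k+2$ and define the potential
$$G(T\mid I)=\mathrm{cost}(T\mid I)+K_1\mathbb E|T|+2 .$$

**Lemma 16** (One round). *Let $0<\zeta\le0.08/(1+K_1)$, and let $1\le z<r\le\eta n$ be integers. Obtain $\lambda'$ from $\lambda$ by adding $2e^{1+1/\zeta}Dz$ to each of $\lambda_2,\dots,\lambda_{k-1}$, and suppose that $\lambda'$ is tame. For every random pair $(I,T)$ with $I\sim Q_\lambda$ and $G=G(T\mid I)$, there is a random pair $(I',T')$ with $I'\sim Q_{\lambda'}$ such that*

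1. *$G(T'\mid I')\le0.9\,G+2$;*
2. *$\mathbb E|T'|\le\zeta G$;*
3. *$\Pr[I'\cup T'\text{ is $(r-z)$-blocked}]\ge\Pr[I\cup T\text{ is $r$-blocked}]-G/z$.*

*Proof.* **Choosing a patch.** If $I\cup T$ is $r$-blocked and $|T|\le z$, use a fixed rule to choose an unsatisfiable $r$-sparse $\Psi\subseteq I\cup T$ and a patch $X$ as in Lemma 13. Otherwise put $X=\bot$ and $W=\emptyset$.

Let $q(T,X)$ be the $Q_\lambda$-probability of containing $X\setminus T$, and let $Q^{T,X}$ be $Q_\lambda$ conditioned on that event. For $X=\bot$ there is no conditioning and $q=1$. Let $P$ be the joint law of $(I,T,X)$, and put
$$\kappa=\mathbb E\,\mathrm{KL}\big(P(\,\cdot\mid T,X)\,\|\,Q^{T,X}\big).$$
Since $I\sim Q_\lambda$ and $X$ is a function of $(I,T)$,
$$\mathrm{cost}(T\mid I)=\mathbb E\log\frac{P(I,T,X)}{Q_\lambda(I)\rho(T)}=\kappa+\mathbb E\log\frac{P(T,X)}{\rho(T)\,q(T,X)} .$$

On pairs $(T,X)$ in which $X$ is $\bot$ or a patch of $T$, consider the measure
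$$\rho(T)\,q(T,X)\exp\big(3D|W|+|T|-K_1|T|-2\big).$$
By Lemma 14, its mass is at most $3e^{-2}\sum_{j\ge0}(ke^{-k-1})^j<1$. Gibbs' inequality yields
$$\kappa+3D\,\mathbb E|W|+\mathbb E|T|\le G. \tag{5}$$

Call the outcome *live* if $X\ne\bot$ and $|W|\le z$. This depends only on $(T,X)$. By (5) and Markov's inequality, an outcome is $r$-blocked but not live with probability at most $G/z$.

**Assigning the patch.** In a live outcome, draw $\pi$ from Lemma 13(b), independently of $I$ given $(T,X)$. Let $B$ consist of the clauses of $I$ that avoid $W$. Call a clause *crossing* if it has variables both inside and outside $W$. Take the crossing clauses of $I$ that $\pi$ does not satisfy, and delete their literals over $W$. Let $Y$ consist of the results that have length at least two. In all other outcomes, let $\pi$ and $Y$ be empty.

In a live outcome, sparsity gives $|X|\le|W|\le z<r$. By Lemma 13(a), every clause of $\Psi\setminus X$ has at least two variables outside $W$. Such a clause is not in $T$, so it is in $I$. Hence the restriction of $\Psi$ by $\pi$ is contained in $B\cup Y$. This restriction is unsatisfiable, and it is $(r-z)$-sparse by Lemma 13(a). Thus $B\cup Y$ is $(r-z)$-blocked.

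**Discarding information.** Under $Q^{T,X}$, the crossing clauses are independent of each other and of $B$, and have their original probabilities. By the chain rule, their true law given $(T,X,B)$ has expected relative entropy at most $\kappa$ with respect to this product measure.

In a live outcome, each crossing clause is left unsatisfied by $\pi$ with probability at most $5/6$. Put $Z=(T,X,B,\pi)$. Let $\kappa_Z$ be the relative entropy of $Y$ given $Z$ with respect to the law that $Y$ would have under the product measure. Shearer's inequality and data processing give
$$\mathbb E\kappa_Z\le\tfrac56\kappa. \tag{6}$$

This reference law is again a product measure, because different shortened clauses arise from disjoint sets of crossing clauses. Exactly $|W|$ literals are false under $\pi$. So the reference law includes a $j$-clause $c$ with probability at most
$$\sum_{i>j}\lambda_i\binom ij|W|^{i-j}(2n)^{-i}\le D|W|\,\omega(c).$$
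In outcomes that are not live, the reference law is concentrated on the empty formula and $\kappa_Z=0$.

**Restoring randomness.** Given $Z$, apply Lemma 15 to $Y$, with $s=D|W|$ and with
$$q_c=1-\exp\big(-2e^{1+1/\zeta}Dz\,\omega(c)\big)$$
for short clauses $c$. Tameness of $\lambda'$ gives $e^{1+1/\zeta}Dz\,\omega(c)\le q_c\le1/2$, so the hypotheses hold. We obtain $J$ and $T'=Y\setminus J$. The conditional law of $J$ does not depend on $Z$.

Draw $\tilde I$ from the law of $I$ given $Z$, conditionally independently of $(Y,J)$. Then $\tilde I\sim Q_\lambda$ and $B\subseteq\tilde I$, and $J$ is independent of $\tilde I$. Hence $I'=\tilde I\cup J$ has law $Q_{\lambda'}$. Since $B\cup Y\subseteq I'\cup T'$, claim 3 follows.

Claim 2 follows from Lemma 15, (5) and (6). Finally,
$$\mathrm{cost}(T'\mid I')\le\mathrm{cost}(T'\mid\tilde I,J,Z)=\mathrm{cost}(T'\mid J,Z).$$
Lemma 15, (6) and (5) now give
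$$G(T'\mid I')\le(1+\zeta+K_1\zeta)\tfrac56\kappa+2D\,\mathbb E|W|+2\le0.9\,G+2 .\qquad∎$$

### 4.3 From the Margin to the Selection Theorem

*Proof of Theorem 11.* The hypothesis implies $m'\le2^kn$. Let $I$ consist of $k$-clauses of intensity $m$, and put
$$g=(K_1+1)\,\mathbb E\mu(I)+3 .$$
By (1), a uniform clause lowers the expected margin by at most one. Hence $\mathbb E\mu(I)\le\mathbb E\mu(\Phi_m)+\sqrt m$, and it suffices to prove $m'-m=O(g)$. We may assume that $g/n$ is smaller than any given constant, since the claim is trivial otherwise.

Given $I$, draw the sequence of $\tau$ clauses that blocks it, but multiply the probability of each such sequence by $e^{\mu(I)-\tau}$. This is a probability distribution by the definition of $\mu$. Let $T$ be the set of clauses drawn. Then $I\cup T$ is always $\lfloor\eta n\rfloor$-blocked.

The relative entropy of the new distribution with respect to the old one is $\mu(I)-\mathbb E[\tau\mid I]$, and it is nonnegative. So $\mathbb E|T|\le\mathbb E\mu(I)$. Moreover,
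$$\Pr[T\mid I]\le e^{\mu(I)}\sum_je^{-j}\Pr[\Phi_j=T]\le e^{\mu(I)}\rho(T)\sum_je^{-j}\binom j{|T|}\le2e^{\mu(I)}\rho(T).$$
Consequently, $G(T\mid I)\le g$.

Put $\varepsilon'=\varepsilon/10$ and $\zeta=\min\{0.08/(1+K_1),\,\varepsilon'/42\}$. Let $h$ be least with $0.9^hg\le1$. Starting from $r=\lfloor\eta n\rfloor$, apply Lemma 16 in rounds $j=0,\dots,h$ with
$$z_j=\big\lceil1000\cdot0.95^jg/\varepsilon'\big\rceil .$$
Since $\sum_jz_j=O(g)$ and $g/n$ is small, the intensities stay tame and the current value of $r$ stays above $z_j$.

The potential at the start of round $j$ satisfies
$$G_j\le0.9^jg+20\le24\cdot0.9^jg .$$
Thus $\sum_jG_j/z_j\le\varepsilon'/2$. The set $T'$ left by the last round has expected size at most $21\zeta\le\varepsilon'/2$. With probability at least $1-\varepsilon'$, this set is empty and the last formula $I'$ is unsatisfiable.

That formula has $k$-clauses of intensity $m$ and short clauses of total intensity $O(g)$. Truncating its short clauses to two literals shows that $p(m,y,0)\le\varepsilon'$ for an integer $y=O(g)$. Lemma 12 gives
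$$p(m+Ky,0,0)\le4\varepsilon'<\varepsilon/2 .$$
On the other hand, $p(m',0,0)\ge\varepsilon/2$, because $\mathrm{Poisson}(m')\le m'$ with probability at least $1/2$. Hence $m'<m+Ky$. ∎

*Proof of Theorem 8.* Fix a formula $\Psi$ and consider $Z=\mu(\Psi\cup\Phi_j)$. Let $d_i\ge0$ be the increase in $Z$ when $c_i$ is omitted, and put $\bar d_i=\mathbb E[d_i\mid c_1,\dots,c_i]$. The $i$-th increment of the Doob martingale of $Z$ is
$$\mathbb E[\bar d_i\mid c_1,\dots,c_{i-1}]-\bar d_i .$$
By (1) and Jensen's inequality, $\mathbb E[e^{\bar d_i}\mid c_1,\dots,c_{i-1}]\le e$. The increments are thus uniformly subexponential, and $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{O(js^2)}$ for $|s|\le1/2$. Consequently, for all $v>0$,
$$\Pr\big[|Z-\mathbb EZ|>K(\sqrt{vj}+v)\big]\le2e^{-v}. \tag{7}$$

Let $m=\max_{S\in\mathcal S}|S|$. Fix one sequence of unused indices, and pad each $S$ to a set $\hat S$ of size $m$ with an initial segment of it. Then $|\hat S\triangle\hat S'|\le2|S\triangle S'|$. Put $Z_S=\mu(\Phi_{\hat S})$.

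Given the clauses indexed by $\hat S\cap\hat S'$, the variables $Z_S$ and $Z_{S'}$ are independent and identically distributed. Each depends on at most $|S\triangle S'|$ further clauses. By the moment bound above, a constant multiple of $(Z_S)$ satisfies the hypothesis of Proposition 3.

We may assume that $t/\sqrt n$ exceeds a large constant, since the claim is trivial otherwise. Apply Theorem 11 with $m'=m_n-1$ and $\varepsilon=1/2$, apply (7) to one set, and apply Proposition 3. For suitable constants $K_2,K_3$ and every $v\ge1$, with probability at least $1-3e^{-v}$,
$$\min_SZ_S\ge\frac{m_n-m}{K_2}-K_3\big(\gamma(\mathcal S)+\log|\mathcal S|+\sqrt{vn}+v\big).$$
Take $K\ge K_2K_3$ and $v=t^2/(K_4n)$ for a large constant $K_4$. Since $t\le2^kn$, the right-hand side is positive. Then no $\Phi_{\hat S}$ is blocked, and hence no $\Phi_S$ is blocked. Enlarging $K$ gives the stated probability. ∎

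### 4.4 The Matching Lower Bound

*Proof of Theorem 6(b).* We first note that there is $m_+=m_n+O(\sqrt n)$ such that $\Phi_{m_+}$ is satisfiable with probability less than $\varepsilon/3$. Otherwise Theorem 11, (7) and Lemma 2 would show that $\Phi_{m_n}$ is satisfiable with probability above $1/2$. (This recovers the $O(\sqrt n)$ window known from [16].)

Assume $L\ge2^k$, and add unused clauses so that there are $M=\lceil Ln\rceil\ge m_+$ in total. Call a clause *idle* if one of its variables occurs in no other clause, and *busy* otherwise. A subformula is satisfiable if and only if its busy part is. A second-moment calculation, as in [20, Lemma 3], shows that the fraction $q$ of busy clauses tends in probability to $(1-e^{-kL})^k$. We may therefore assume that $q$ is bounded away from $0$ and $1$.

Condition on the multiset of the $M$ clauses. Their order is uniform. Hence the indicator vector $b$ of the busy positions is uniform among vectors with $qM$ ones. Given $b$, the busy clauses fill these positions in uniform order. For any index set $S$ chosen as a function of $b$, it follows that
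$$\Pr[\Phi_S\text{ is unsatisfiable}\mid b]=\psi(b(S)),\qquad b(S)=\sum_{i\in S}b_i ,$$
where $\psi$ is nondecreasing and depends only on the multiset.

Let $S(E)$ be the set of clause indices of $E$, and put
$$f(b)=\max_{E\in\mathcal E}b(S(E))-b(\{1,\dots,m_+\}).$$
When $f(b)\ge0$, the maximizing $C(E)$ is at least as likely to be unsatisfiable as $\Phi_{m_+}$. So it suffices to show $\Pr[f(b)<0]\le\varepsilon/3$.

Let $b'$ have independent $\mathrm{Bernoulli}(q)$ coordinates. Correcting its number of ones at random positions couples it to $b$ with expected Hamming distance at most $\sqrt M$. Changing one coordinate changes $f$ by at most one. Hence $\mathbb E|f(b)-f(b')|\le\sqrt M$, and $\mathrm{Var}f(b')\le M$ by the Efron–Stein inequality.

By the $L^1$ Berry–Esseen theorem [6], a $\mathrm{Binomial}(w_a,q)$ variable can be coupled to $qw_a+\sqrt{q(1-q)w_a}\,g_a$ with expected absolute difference $O(1)$. Doing so independently for each argument gives
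$$\mathbb Ef(b')\ge q\big(s_\theta(\mathcal E)-m_+\big)-O(N),\qquad\theta=\sqrt{(1-q)/q}.$$
Let $\theta_0>0$ be a constant lower bound for $\theta$. By the hypothesis and the monotonicity of the score, $\mathbb Ef(b')$ exceeds any prescribed multiple of $\sqrt n$ once $K$ is large. The inequalities of Chebyshev and Markov complete the proof. ∎

## 5 Conclusion and Future Work

With random $k$-CNF conditions of linear total size, the proponent's freedom is worth what it would be worth against a linear function with Gaussian coefficients, up to a constant factor and $O(\sqrt n+N)$ clauses. When $N=o(n)$, the interplay that makes rejection $\Sigma_2^p$-hard is therefore confined to a window of $o(n)$ clauses around the satisfiability threshold.

Three questions remain open. First, the two noise levels in Theorem 6 differ, and it is natural to ask whether a single constant describes the transition asymptotically. Second, when $N/n$ is not small, for instance with one clause per argument, the additive term is linear and our results do not locate a sharp threshold. Third, our conditions are propositional. The margin argument uses monotonicity, so random logic programs as RCs will need a further idea.
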